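# A CONVERSE TO THE PLUG-IN PRINCIPLE FOR THE CLASSIFICATION OF DIFFUSION PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Good drift estimators give good classifiers of diffusion paths. We prove a converse for diffusions in $\mathbb R^d$ with unit diffusion matrix and $C^3$ drifts. Consider any classifier that maximizes a score which is additive over a fine enough partition of time. If its excess risk is $\varepsilon$, then each difference of two scores, multiplied by a constant, is within $O_{\mathbb P}(\sqrt\varepsilon)$ of the true log-odds on the paths that end in an explicit open set. For two classes this set cannot be enlarged. No margin condition and no regularity of the score are needed. With $d\ge2$, at least $d+2$ classes and explicit non-degeneracy conditions, the drifts themselves are recovered. Over a compact $\beta$-Hölder family containing no model whose classes all coincide, their local $L^1$ error is $O(\varepsilon^{\beta/(2\beta+4)})$, and a plug-in classifier is consistent if and only if its drift estimator is. Both exponents are optimal.

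**Keywords:** Multiclass classification, diffusion paths, plug-in classifiers, calibration, drift identification.

**AMS Subject Classification:** 62H30, 62M05, 39B82

## 1. Introduction

A plug-in classifier estimates the conditional probabilities of the labels and returns the most likely one. Accurate probabilities yield a small excess risk. In general the reverse implication fails, since the probabilities can be distorted at will as long as the largest one stays the largest. In this sense classification is easier than estimation (Devroye *et al.*, 1996, Section 6.7).

We show that this freedom largely disappears when the feature is a diffusion path whose drift depends on the label. The Markov property makes the log-likelihood additive in time, and an additive functional is almost determined by its sign.

### 1.1. Motivation and state of the art.

Following Cadre (2013), Denis, Dion & Martinez (2020) study two strategies for classifying diffusion paths. The first inserts a consistent drift estimator into the Bayes rule. The second selects the drifts that minimize the empirical misclassification risk, with no guarantee that they approach the true ones. These authors also note that a likelihood-based procedure remains consistent when the new path is observed on another horizon, in contrast with their procedures based on risk minimization. This raises a basic question: *can one classify diffusion paths well without having learned the model?*

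Later upper bounds sharpen the passage from estimation to classification. Denis *et al.* (2024) treat nonparametric plug-in rules, Zhao *et al.* (2026) treat multidimensional drifts, and Denis & Ella-Mintsa (2025) minimize a quadratic surrogate risk. Fast rates under separation or low-noise conditions are studied by Gadat *et al.* (2020), Ella-Mintsa (2026) and Meng & Reiß (2026). Minimax lower bounds, as in Yang (1999), compare the two problems in the worst case. They do not say what a given accurate classifier knows about a given model.

The closest converse results we know come from other fields. The sign of a finite-dimensional linear index identifies it up to scale (Manski, 1985). An additive representation of a whole preference order is unique up to affine maps (Debreu, 1960; Luce & Tukey, 1964). Here only the decision regions are available, they are known only approximately, and the competing functional ranges over an unrestricted infinite-dimensional space.

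### 1.2. Main contribution.

We work with a unit diffusion matrix and $C^3$ true drifts.

Theorem 3.1 reverses the usual comparison between classification and estimation errors. For a time-additive score, the square root of the excess risk controls the error on the log-odds, after multiplication by a constant. This correction is known in practice as temperature scaling (Guo *et al.*, 2017). The bound holds, outside an event of arbitrarily small probability, on the paths that end in an explicit *contested set*. It covers the discrete observations classifiers of Denis *et al.* (2020) for all small time steps and all measurable candidate drifts. For two classes, only the sign of the log-odds is determined outside the contested set.

Theorems 4.1 and 4.3 pass from log-odds to Hölder drifts. Under Assumptions 2.2 and 4.2, which require $d\ge2$ and $K\ge d+2$ classes, no ambiguity remains. The sufficient condition for consistency given by Denis *et al.* (2020) is then also necessary, and a plug-in rule that is consistent on one horizon is consistent on all of them.

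The main tool is a stability lemma for the sign of a sum of independent variables. It uses the self-correction idea of Blum *et al.* (1993) and the stability of Cauchy's equation (Hyers, 1941). To apply it, we adapt the positivity argument for densities of Ben Arous & Léandre (1991).

### 1.3. Plan of the Paper.

Section 2 sets out the model. Section 3 concerns conditional probabilities and Section 4 concerns drifts. Section 5 gives examples and optimality results. A discussion follows in Section 6, and Section 7 contains the proofs.

## 2. General framework

### 2.1. Model and assumptions.

The label $Y\in\{1,\dots,K\}$ has probabilities $p_i>0$ and is independent of a $d$-dimensional Brownian motion $W$. The feature solves
$$dX_t=b^*_Y(X_t)\,dt+dW_t,\qquad X_0=x_0,\qquad 0\le t\le T .$$

**Assumption 2.1.** *Each $b_i^*$ is of class $C^3$, and the corresponding solution does not explode.*

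When $d=1$, a $C^4$ diffusion coefficient bounded between positive constants reduces to this case by the Lamperti transform.

Let $\mathbb P_0$ be Wiener measure started at $x_0$. It is equivalent to the law of $X$. For $z\in\mathbb R^K$, write $z^{ij}=z^i-z^j$, $\|z\|=\max_i|z^i|$ and $\varphi_i(z)=e^{z^i}/\sum_le^{z^l}$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the true model, but never on the classifier.

### 2.2. Additive scores.

A *score* is a measurable map $S$ from paths to $\mathbb R^K$. Its classifier $g_S$ returns the smallest index maximizing $S^i$. Candidate drifts $b=(b_1,\dots,b_K)$ define the score
$$S_b^i=\log p_i+\int_0^Tb_i(X_t)\cdot dX_t-\frac12\int_0^T|b_i(X_t)|^2dt .$$
Replacing the integrals by left-point sums of step $\Delta$ gives $\overline S_b$. The associated classifiers are denoted by $g_b$ and $\overline g_b$.

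Put $F=S_{b^*}$, and let $F_t$ be the same expression on $[0,t]$. By Girsanov's theorem, the vector of conditional probabilities is $\pi^*=\varphi(F)$ and $g^*=g_F$ is a Bayes rule (Denis *et al.*, 2020, Proposition 2.3). The excess risk is
$$\mathcal E(g)=\mathbb P(g(X)\ne Y)-\mathbb P(g^*(X)\neq Y)=\mathbb E_0\big[\max_ie^{F^i}-e^{F^{g(X)}}\big].\tag{2.1}$$
Our bounds are stated in terms of
$$\mathfrak d(g)=\min\big\{\sqrt{\mathcal E(g)},\ \mathbb P_0(g\ne g^*)\big\}.$$

A partition $0=t_0<\dots<t_n=T$ is *$n$-regular* if its steps lie in $[T/(2n),2T/n]$. A score is *additive* along it if $S=\sum_kS_k$ almost surely, where $S_k$ is a Borel function of the path on $[t_{k-1},t_k]$.

The score $S_b$ is additive along every partition. If $\Delta\le T/(2n)$, then $\overline S_b$ is additive along some $n$-regular partition. So is the log-likelihood of any Markov chain model for the observations with positive transition densities, homogeneous or not.

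### 2.3. Contested endpoints.

Write $\operatorname{curl}f=Df^\top-Df$ and $V^i=\frac12(|b_i^*|^2+\operatorname{div}b_i^*)$. In Stratonovich form,
$$F^i=\log p_i+\int_0^Tb_i^*(X_t)\circ dX_t-\int_0^TV^i(X_t)\,dt .$$
Let $\ell^i(y)$ be the line integral of $b_i^*$ along the segment from $x_0$ to $y$. Let $\mathcal N\subset\mathbb R^K$ be the span of the vectors $(u^\top\operatorname{curl}b_i^*(x)\,u')_{i\le K}$ with $x,u,u'\in\mathbb R^d$. Set
$$\mathcal C=\mathcal N-\operatorname{conv}V(\mathbb R^d),$$
and let $\mathcal C^\circ$ be the relative interior of this convex set.

If $v\mapsto v^{ij}$ is constant on $\mathcal C$, put $U_{ij}=\emptyset$. Otherwise the *contested set* is
$$U_{ij}=\big\{y:\ z^i=z^j>\max_{l\ne i,j}z^l\ \text{ for some }z\in\log p+\ell(y)+T\mathcal C^\circ\big\}.$$
This set is open. For $K=2$, it is $\mathbb R^d$ if $\operatorname{curl}(b_1^*-b_2^*)\not\equiv0$. If that curl vanishes, as it does when $d=1$, then
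$$U_{12}=\{y:\ T\inf V^{12}<\log(p_1/p_2)+\ell^{12}(y)<T\sup V^{12}\}.\tag{2.2}$$

The next assumption is used only where stated. It means that $\mathcal N+\mathbb R(1,\dots,1)=\mathbb R^K$, so it implies $U_{ij}=\mathbb R^d$ for all $i\neq j$.

**Assumption 2.2.** *The functions $\operatorname{curl}(b_i^*-b_K^*)$, $i<K$, are linearly independent.*

## 3. Recovery of the conditional probabilities

Assumption 2.1 is in force from now on.

**Theorem 3.1.** *Let $i\ne j$ and $\alpha>0$. There exist $n$, $C$ and, for each $n$-regular partition, an event $\Omega\subset\{X_T\in U_{ij}\}$ with $\mathbb P(\Omega)\ge\mathbb P(X_T\in U_{ij})-\alpha$, such that the following holds. If $S$ is additive along the partition, $\eta>0$ and $\mathfrak d(g_S)\le\eta$, then for some $\lambda>0$,*
$$\mathbb E\big[(|\lambda S^{ij}-F^{ij}|\wedge1)\,\mathbb 1_\Omega\big]\le C\eta .\tag{3.1}$$

Neither $C$ nor $\Omega$ depends on $S$. Additivity is essential, because multiplying $F$ by any positive function of the path leaves its classifier unchanged.

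**Corollary 3.2.** *Suppose that $K=2$ and $U_{12}=\mathbb R^d$, or that Assumption 2.2 holds. Then (3.1) holds for all pairs with the same $\lambda$ and the same $\Omega$, where $\mathbb P(\Omega)\ge1-\alpha$. In particular,*
$$\inf_{\lambda>0}\mathbb E\big[\|\varphi(\lambda S)-\pi^*\|\,\mathbb 1_\Omega\big]\le C\sqrt{\mathcal E(g_S)} .$$

The classical inequality in the other direction is
$$\mathcal E(g_S)\le2\,\mathbb E\|\varphi(\lambda S)-\pi^*\|\qquad(\lambda>0).\tag{3.2}$$
Hence, under the hypotheses of the corollary, a sequence of classifiers $\overline g_b$ with $\Delta\to0$ is consistent if and only if its probabilities, after temperature scaling, converge to $\pi^*$ in $L^1$.

## 4. Case of a Hölder family of drift functions

Let $\beta\ge1$ and $m=\lceil\beta\rceil-1$. The class $\mathcal H(\beta,L)$ consists of the $b$ such that each $b_i$ is $L$-Lipschitz, $|b_i(0)|\le L$, the partial derivatives of orders $1,\dots,m$ are bounded by $L$, and those of order $m$ are $(\beta-m)$-Hölder with constant $L$. It is compact for locally uniform convergence. In this section $b^*\in\mathcal H(\beta,L)$.

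### 4.1. Pairs of classes.

**Theorem 4.1.** *Let $B\subset U_{ij}$ be a closed ball on which $b_i^*\not\equiv b_j^*$. If $b\in\mathcal H(\beta,L)$, $\eta>0$ and $\mathfrak d(g_b)\le\eta$, there are $\mu\in(0,C]$ and $\kappa\in\mathbb R$ such that*
$$\big\|b_i-b_j-\mu(b_i^*-b_j^*)\big\|_{L^1(B)}+\big\||b_i|^2-|b_j|^2-\mu(|b_i^*|^2-|b_j^*|^2)-\kappa\big\|_{L^1(B)}\le C\eta^{\frac\beta{\beta+2}}.\tag{4.1}$$

When $d=1$, we have $b_i+b_j=(b_i^2-b_j^2)/(b_i-b_j)$. So on a contested interval, the Bayes rule determines both drifts, wherever they differ, up to two real numbers.

### 4.2. Identification of all the drifts.

**Assumption 4.2.**

1. *For every $x$, the points $b_1^*(x),\dots,b_K^*(x)$ affinely span $\mathbb R^d$.*
2. *Let $t\in\mathbb R$ and $\kappa\in\mathbb R^K$. If for every $x$ there is an affine function $A_x$ with $t|b_i^*(x)|^2+\kappa_i=A_x(b_i^*(x))$ for all $i$, then $t=0$ and $\kappa_1=\dots=\kappa_K$.*
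3. *The family $\mathcal B$ of candidate drifts is a closed subset of $\mathcal H(\beta,L)$. It contains $b^*$ and contains no $b$ with $b_1=\dots=b_K$.*

The first two conditions force $K\ge d+2$. Section 5.1 gives an example in every dimension $d\ge2$.

**Theorem 4.3.** *Under Assumptions 2.2 and 4.2, for every ball $B$ there is $C$ such that, for all $b\in\mathcal B$,*
$$\max_i\|b_i-b_i^*\|_{L^1(B)}\le C\,\mathfrak d(g_b)^{\frac\beta{\beta+2}}\le C\,\mathcal E(g_b)^{\frac{\beta}{2\beta+4}} .$$

Denis *et al.* (2020) use the norm $\|b\|_T^2=\max_i\sup_{t\le T}\mathbb E|b_i(X_t)|^2$. Their Corollary 3.2 is the one-dimensional form of the "if" part below.

**Corollary 4.4.** *Under Assumptions 2.2 and 4.2, let $\widehat b$ be any sequence of estimators with values in $\mathcal B$, and let $\Delta\to0$. Then $\mathcal E(\overline g_{\widehat b})\to0$ in probability if and only if $\|\widehat b-b^*\|_T\to0$ in probability. In that case, the classifier built from $\widehat b$ on any other fixed horizon is also consistent.*

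The criterion that produced $\widehat b$ plays no role. In particular, a consistent minimizer of the empirical misclassification risk over $\mathcal B$ is a consistent nonparametric drift estimator.

The drifts can also be read from a classifier $g$ that has no additive structure.

**Corollary 4.5.** *Under Assumptions 2.2 and 4.2, let $g$ be any classifier. Let $b^g\in\mathcal B$ minimize $\mathbb P_0(g_b\ne g)$ over $\mathcal B$ up to an error $\epsilon$. Then, for every ball $B$,*
$$\max_i\|b_i^g-b_i^*\|_{L^1(B)}\le C\big(\mathbb P_0(g\ne g^*)+\epsilon\big)^{\frac\beta{\beta+2}} .$$

This construction uses no labelled data. If the Bayes label is almost surely unique, (2.1) shows that $\mathcal E(g)\to0$ implies $\mathbb P_0(g\ne g^*)\to0$. Every consistent classifier then yields a consistent drift estimator.

## 5. Examples and optimality

### 5.1. Description and examples.

In the first three examples, $d=1$, $K=2$, $p_1=p_2$ and $\theta_1\neq\theta_2$.

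1. For $b_i^*(x)=\theta_i-x$, the function $V^{12}$ is affine and non-constant, so $U_{12}=\mathbb R$.
2. For $b_i^*(x)=-\theta_ix$ with $\theta_i>0$, formula (2.2) gives $U_{12}=\{y:y^2<x_0^2+T\}$.
3. For $b_i^*\equiv\theta_i$, the Bayes rule depends only on $X_T$, and $U_{12}=\emptyset$.

Now let $d\ge2$ and $K=d+2$. Take points $v_1,\dots,v_K$, any $d+1$ of which are affinely independent, and put $b_i^*=v_i+u_i$. Here the $u_i$ are smooth, with disjoint compact supports, non-zero curls, and ranges with non-empty interior.

Assumption 2.2 and condition 1 of Assumption 4.2 are immediate. In condition 2, at least $d+1$ of the points are unperturbed at each $x$, so $A_x=A$ does not depend on $x$. The polynomial $t|z|^2+\kappa_i-A(z)$ then vanishes on an open set, which gives the conclusion. These properties survive small compactly supported $C^1$ perturbations.

### 5.2. Optimality of the results.

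*The factor $\lambda$ is needed.* Suppose that the $p_i$ are equal and that the points $b_i^*(x)$ lie on a sphere with a continuous centre $o(x)$. For $K=2$, the midpoint always serves. Then $b_i=o+\mu(b_i^*-o)$ gives $S_b^{ij}=\mu F^{ij}$, so $g_b=g^*$ for all $\mu>0$.

*For $K=2$, the contested set cannot be enlarged.* If $U_{12}\ne\mathbb R^d$, then
$$F^{12}=\log(p_1/p_2)+\ell^{12}(X_T)-\int_0^TV^{12}(X_t)\,dt .$$
By (2.2), for each $y\notin U_{12}$ this quantity is either non-negative on all paths ending at $y$ or non-positive on all of them. Adding any function of $X_T$ that has this sign and vanishes on $U_{12}$ gives an additive score with zero excess risk.

**Proposition 5.1.** *Suppose that $b^*\in\mathcal H(\beta,L/2)$ is smooth and bounded, with bounded derivatives of all orders. Suppose also that for all $l\ne l'$, either $\operatorname{curl}(b_l^*-b_{l'}^*)(x_0)\ne0$ or $\nabla V^{ll'}(x_0)\ne0$. Then for all small $\varepsilon>0$:*

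1. *If $\mathbb P(\Omega)>0$, some additive score with $\mathcal E(g_S)\le C\varepsilon$ makes the left side of (3.1) at least $c\sqrt\varepsilon$ for every $\lambda>0$.*
2. *For $B$ as in Theorem 4.1, some $b\in\mathcal H(\beta,L)$ with $\mathcal E(g_b)\le C\varepsilon$ makes both $\|b_i-b_i^*\|_{L^1(B)}$ and the left side of (4.1), for all $\mu,\kappa$, at least $c\,\varepsilon^{\beta/(2\beta+4)}$. These $b$ converge uniformly to $b^*$.*

A small perturbation near $x_0$ of the last example of Section 5.1 satisfies these hypotheses for large $L$. So the exponent in Theorem 4.3 is optimal too.

## 6. Discussion

Under Assumptions 2.2 and 4.2, the two strategies of Denis *et al.* (2020) are consistent for the same reason: both learn the drifts. In dimension one the picture is finer. An accurate additive classifier knows the log-odds up to scale on the contested set and, for two classes, only their sign elsewhere.

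The constants depend on the true model and on $\alpha$, and we have not made them explicit. We claim no rate for the error over the whole path space. We also do not treat non-constant diffusion matrices when $d\ge2$, or jumps. Lemma 7.1 does not involve diffusions, so the main ingredient needed to extend Theorem 3.1 is an analogue of Lemma 7.2.

## 7. Proofs

### 7.1. Technical results.

**Lemma 7.1.** *Let $n\ge6$ and $\eta>0$. For $k\le n$, let $\nu_k$ be a probability and $\nu_k'$ a sub-probability on $\mathbb R^2$, with coordinates $(a_k,s_k)$. Suppose that $a_k$ is uniform on $[-1,1]$ under $\nu_k$, and that $|a_k|\le n/2$ under $\nu_k'$. Suppose that the set*
$$\big\{\mathbb 1_{\sum a_k>0}\ne\mathbb 1_{\sum s_k>0}\big\}$$
*has measure at most $\eta$ under $\bigotimes_k\nu_k$, and under each product obtained by replacing one $\nu_k$ by $\nu_k'$. Then there are $\lambda>0$ and $c_1,\dots,c_n$ with $\sum c_k=0$ such that*
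$$\max_k\int(|\lambda s_k-a_k-c_k|\wedge1)\,d\nu_k'\le C_n\eta,$$
*where $C_n$ depends only on $n$.*

*Proof.* If the lemma fails, there is a sequence of instances along which the infimum of the left side, divided by $\eta$, tends to infinity. Necessarily $\eta\to0$. It suffices to prove a bound $O(\eta)$ along any such sequence, to which the notation $O_P$ refers. Let the $(a_k,s_k)$ be independent with laws $\nu_k$.

*Step 1: a scale.* Let $\Phi$ be the distribution function of a sum of $n-2$ independent uniform variables on $[-1,1]$. Since $n-2\ge4$, we have $\Phi'\ge c$ on $[-3,3]$. Fix $\alpha_0>0$ with $n\alpha_0<\Phi(-3)$.

Let $D$ be the least number such that each $s_k$ lies in some closed interval of length $D$ with probability at least $1-\alpha_0$. Eventually $D>0$. Otherwise $\sum s_k$ would be constant with probability at least $1-n\alpha_0$, which forces $\eta\ge\frac12-n\alpha_0$.

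*Step 2: a functional equation.* Fix $k\ne l$ and set
$$\Psi(s)=P\Big(s+\sum_{q\ne k,l}s_q>0\Big),\qquad Q(u)=\inf\{s:\Psi(s)\ge\Phi(u)\}.$$
The function $Q$ is non-decreasing, and $Q(3)-Q(-3)\le nD$ by the choice of $\alpha_0$. Put $u=a_k+a_l$. Conditioning on the pairs $k$ and $l$ gives
$$E|\Psi(s_k+s_l)-\Phi(u)|\le\eta .$$
So for $\rho\le1$, outside an event of probability $C\eta/\rho$,
$$Q(u-\rho)\le s_k+s_l\le Q(u+\rho).$$
As $u$ has a bounded density on $[-2,2]$, we have $E[Q(u+\rho)-Q(u-\rho)]\le C\rho D$. Taking for $\rho$ a large multiple of $\eta$ yields
$$s_k+s_l-Q(a_k+a_l)=O_P(\eta D).\tag{7.1}$$

*Step 3: linearity.* Represent $s_k=\sigma_k(a_k,\xi)$, with $\xi$ uniform and independent of $a_k$. For $h\in[0,1]$, define independent variables
$$Z_k(h)=\sigma_k(a+h,\xi')-\sigma_k(a,\xi),\qquad k\le n,$$
where $a$ is uniform on $[-1,1-h]$ and $a,\xi,\xi'$ are drawn independently for each $k$.

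The difference $Z_k(h)-Z_l(h)$ is a difference of two values of $s_k+s_l$ with the same value of $a_k+a_l$. Each is sampled from a law bounded by $4\,\nu_k\otimes\nu_l$. By (7.1), this difference is $O_P(\eta D)$, uniformly in $h$.

Let $\psi(h)$ be a median of $Z_1(h)$. For $k\ne1$, independence gives $P(|Z_k-\psi|>t)\le2P(|Z_k-Z_1|>t)$. Hence, uniformly in $h$,
$$Z_k(h)=\psi(h)+O_P(\eta D),\tag{7.2}$$
first for $k\neq1$ and then also for $k=1$. Moreover $|\psi|\le D$, since $4\alpha_0<1/2$.

Let $h,h'\ge0$ with $h+h'\le1$. Sample $\sigma_1$ at $a$, $a+h$ and $a+h+h'$, with $a$ uniform on $[-1,0]$. The three differences have laws bounded by twice those of $Z_1(h)$, $Z_1(h')$ and $Z_1(h+h')$. Thus
$$|\psi(h+h')-\psi(h)-\psi(h')|\le\delta:=C\eta D .$$
Put $m=\psi(1)$, $\chi(h)=\psi(h)-mh$ and $M=\sup|\chi|<\infty$. For $h\le1/2$, doubling gives $|\chi(h)|\le(M+\delta)/2$. For $h>1/2$, we have $|\chi(h)|\le|\chi(1-h)|+\delta$. Therefore $M\le3\delta$.

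Take two independent samples from $\nu_k$. Compare each of them with a third sample, drawn at the midpoint of their $a$-coordinates. In each comparison the lower point and the gap have a bounded joint density, and the gap is at most $1$. By (7.2), the two values of $s_k-ma_k$ differ by $O_P(\eta D)$. With $c_k$ a median of $s_k-ma_k$, we obtain
$$s_k=ma_k+c_k+O_P(\eta D).$$

The definition of $D$ now gives $D\le2|m|+O(\eta D)$, so eventually $|m|\ge D/3$. Also $m>0$ eventually. Otherwise the signs would disagree on almost all of $\{\sum a_k<-1\}$ or of $\{\sum a_k>1\}$, according to the sign of $\sum c_k$. Take $\lambda=1/m$ and rescale, so that $s_k=a_k+c_k+O_P(\eta)$.

*Step 4: from probability to expectation.* Restrict each $\nu_l$ to the event $\{|s_l-a_l-c_l|\le C\eta\}$. For large $C$, this removes a mass at most $\alpha_1$, where $\alpha_1$ is as small as we wish. Under these restrictions, the density of $\sum_{l\ne k}a_l$ is uniformly within $n\alpha_1$ of the unrestricted one. For small $\alpha_1$, it is therefore bounded below on $[-n/2-1,n/2+1]$.

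Fix $(a_k,s_k)$ with $|a_k|\le n/2$, and put $r=s_k-a_k+\sum_{l\ne k}c_l$. On the restricted events, $\sum s_l=\sum a_l+r+O(\eta)$. So the signs disagree with probability at least $c(|r|\wedge1)-C\eta$. Integration gives
$$\int(|r|\wedge1)\,d(\nu_k+\nu_k')=O(\eta).$$
The bound for $\nu_k$ implies $\sum c_l=O(\eta)$. After changing $c_1$ by this amount, the bound for $\nu'_k$ is the claim. ∎

A Brownian bridge of duration $t$ from $x$ to $y$, reparametrized by $[0,1]$, can be written as $\omega_s=x+s(y-x)+\sqrt t\,(W_s-sW_1)$. Let $\mathbb P^t_{x,y}$ be its law. The increment of $F_\cdot-\ell(X_\cdot)$ along this bridge is
$$\Xi=\int b^*(\omega)\circ d\omega-t\int_0^1V(\omega_s)\,ds-\ell(y)+\ell(x)\in\mathbb R^K.\tag{7.3}$$

We use two standard facts about geometric rough paths in $5/2$-variation (Friz & Victoir, 2010, Chapters 9, 10 and 13).

- The Stratonovich lift $\mathbf W$ of $W$ charges every neighbourhood of the lift of a Lipschitz path started at $0$.
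- Dilation, translation by a Lipschitz path, adjoining time as a coordinate, and integration of a $C^2$ one-form are jointly continuous operations. For $\mathbf W$, the resulting integrals are the Stratonovich ones.

In particular, $\Xi$ is continuous in $(t,x,y,\mathbf W)$ for $t\ge0$.

**Lemma 7.2.** *Let $\phi$ be a linear form that is not constant on $\mathcal C$, and let $\iota>0$. Consider a compact set of quadruples $(t,x,y,\zeta)$ with $t>0$ and $\zeta\in t\,\mathcal C^\circ$. There are $c,\rho>0$ such that, for all these quadruples and all Borel sets $\Gamma\subset[\phi(\zeta)-\rho,\phi(\zeta)+\rho]$,*
$$\mathbb P^t_{x,y}\big(\phi(\Xi)\in\Gamma,\ \|\Xi-\zeta\|\le\iota\big)\ge c\,|\Gamma| .$$

*Proof.* By compactness, it suffices to work near one quadruple.

*Step 1: attainable values.* We claim that for any duration $t'>0$, every point of $t'\mathcal C$ is a limit of values of (7.3) on Lipschitz paths from $x$ to $y$.

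Write this point as $v-t'\sum_qw_qV(z_q)$, with $v\in\mathcal N$ and convex weights $w_q$. Take a polygonal curve from $x$ to $y$ through the $z_q$. By Stokes' formula, its line integral lies in $\ell(y)-\ell(x)+\mathcal N$. Any generator of $\mathcal N$ can be added, up to an arbitrarily small error. To do so, go to the relevant point, run $M$ times around the suitably oriented parallelogram spanned by $u/\sqrt M$ and $u'/\sqrt M$, and return by the same route. Finally, traverse the whole curve very quickly, and rest at $z_q$ for the fraction $w_q$ of the remaining time. This proves the claim.

*Step 2: a non-critical path.* Put $f=\phi(b^*)$. The derivative of $\phi(\Xi)$ at a path $\gamma$, in a smooth direction $h$ vanishing at both ends, is
$$\int_0^1h\cdot\big[\operatorname{curl}f(\gamma)\,d\gamma-t\,\nabla\phi(V)(\gamma)\,ds\big].\tag{7.4}$$
By hypothesis, $\operatorname{curl}f$ and $\nabla\phi(V)$ do not both vanish identically. So the bracket is non-zero for some position and velocity.

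Start $\gamma$ with a smooth loop at $x$, of small duration $t''$, which passes through this position with this velocity and stays in a fixed ball. Its contribution $\zeta''$ lies in $t''\mathcal C$ and is $O(t'')$ modulo $\mathcal N$. Since $\zeta\in t\,\mathcal C^\circ$, we have $\zeta-\zeta''\in(t-t'')\mathcal C$ for small $t''$.

Choose $h$ supported in the time interval of the loop such that (7.4) is non-zero. There is $z_0>0$ such that, for $|z|\le z_0$, the perturbation $z\sqrt t\,h$ moves $\Xi$ by less than $\iota/4$, and $|\partial_z\phi(\Xi)|$ stays between two positive constants. These choices do not depend on how the path continues after the loop. By Step 1, we can continue it so that $\|\Xi(\gamma)-\zeta\|<\iota/4$ and so that $\phi(\zeta)$ is interior to the range of $z\mapsto\phi(\Xi(\gamma+z\sqrt t\,h))$.

*Step 3: randomization.* Formula (7.4), integrated in $z$, extends to rough paths by continuity, because $\operatorname{curl}f$ is $C^2$. So the properties in Step 2 persist for nearby quadruples and for $\mathbf W$ in a bounded open set $\mathcal O$ of positive probability.

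For such $\mathbf W$ and small $\rho$, the set of $z\in[-z_0,z_0]$ for which $W+zh$ realizes the event of the lemma has length at least $c|\Gamma|$. Since $h$ is smooth, the Cameron–Martin density of the shift by $zh$ is bounded above and below on bounded sets of paths. Integrating over $z$ and over $\mathcal O$ completes the proof. ∎

Given a partition, let $\Xi_k$ be the increment of $F_t-\ell(X_t)$ over $[t_{k-1},t_k]$. For a compact set $\Lambda$ and $w,R>0$, define
$$\Omega=\big\{X_T\in\Lambda,\ \max_{0<k<n}|X_{t_k}|\le R,\ \max_{k\le n}\|\Xi_k\|\le w\big\}.\tag{7.5}$$
By path continuity, $\mathbb P(\Omega)\to\mathbb P(X_T\in\Lambda)$ as $n,R\to\infty$, uniformly over $n$-regular partitions. The vector $F$ is bounded on $\Omega$, so $\mathbb P$ and $\mathbb P_0$ are comparable there.

**Lemma 7.3.** *Suppose that $\mathcal C$ is not a single point. Let $B$ be a closed ball in the interior of a closed ball $\Lambda$, and let $w>0$. Define $\Omega$ with the uniform partition and with $n,R$ large. Let*
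$$G_t=\int_0^tf(X_s)\cdot dX_s+\int_0^tr(X_s)\,ds,$$
*where $|f(x)|+|r(x)|\le M(1+|x|^2)$ and $r$ has $\beta$-Hölder norm at most $M$ on $\Lambda$. If $\mathbb E_0[(|c_0+G_T|\wedge1)\mathbb 1_\Omega]\le\eta$ for some $c_0\in\mathbb R$, then*
$$\|f\|_{L^1(B)}+\inf_\kappa\|r-\kappa\|_{L^1(B)}\le C\eta^{\beta/(\beta+2)},$$
*where $C$ does not depend on $f$, $r$ or $c_0$.*

*Proof.* We may assume that $\eta>0$ is small. Put $h=\eta^{1/(\beta+2)}$, and take balls $B\Subset B_4\Subset B_3\Subset B_2\Subset B_1\Subset\Lambda$. Let $E_x$ refer to Brownian motion started at $x$, with semigroup $P_s$ and density $p_s$. Set
$$u_\tau(x)=E_xG_\tau=\int_0^\tau P_sr(x)\,ds .$$

In a time $O(h)$, a Brownian motion or a stochastic integral with bounded integrand moves by a fixed amount with probability $O(e^{-c/h})$. By Cauchy–Schwarz and the growth bound, such events contribute less than any power of $h$ to the expectations below. We absorb these contributions without further mention.

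*Step 1: the end of the path.* Let $\tau=O(h)$. Let $\Omega'$ be the event that the constraints of (7.5) with $k<n$ hold, and that the increment of $F_t-\ell(X_t)$ over $[t_{n-1},T-\tau]$ has norm at most $w/2$. We claim that
$$\mathbb P_0(\Omega',\,X_{T-\tau}\in dx)\ge c\,dx\quad\text{on }B_1 .$$
For the first $n-1$ bridges, use Lemma 7.2 with $\zeta=(T/n)v$, for a fixed $v\in\mathcal C^\circ$, and with $\iota=w/2$. For the last bridge, take $X_{t_{n-1}}$ close to $x$, and use that (7.3) is continuous and vanishes when $t=0$ and the endpoints coincide. This proves the claim for large $n$.

On $\Omega'\cap\{X_{T-\tau}\in B_1\}$, the event $\Omega$ fails with negligible conditional probability. Compare two conditionally independent continuations of the path after $T-\tau$. The past cancels in the difference of their values of $c_0+G_T$, and the truncation at $1$ has a negligible effect on that difference. Jensen's inequality gives
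$$\int_{B_1}E_x|G_\tau-u_\tau(x)|\,dx\le C\eta .\tag{7.6}$$

*Step 2: the function $r$.* Since $u_{s+\tau}=u_s+P_su_\tau$,
$$u_\tau(X_s)-P_su_\tau(x)=[G_{s+\tau}-u_{s+\tau}(x)]-[G_s-u_s(x)]-[G_{s+\tau}-G_s-u_\tau(X_s)] .$$
For $s,\tau\le2h$, the Markov property and (7.6) therefore yield
$$\int_{B_2}\int p_s(x,y)\,|u_\tau(y)-P_su_\tau(x)|\,dy\,dx\le C\eta .\tag{7.7}$$
Taking $s=\tau/2$ and using the symmetry of $p_s$, we get $\|u_\tau-P_\tau u_\tau\|_{L^1(B_3)}\le C\eta$. For $\bar u_\tau=u_\tau/\tau$, this reads
$$\|\bar u_{2\tau}-\bar u_\tau\|_{L^1(B_3)}\le C\eta/\tau .\tag{7.8}$$

Next,
$$\nabla P_su_\tau(x)=s^{-1}E_x\big[(X_s-x)(u_\tau(X_s)-P_su_\tau(x))\big].$$
As $|X_s-x|\le1$ outside a negligible event, (7.7) gives $\|\nabla P_su_\tau\|_{L^1(B_2)}\le C\eta/s$. By Poincaré's inequality and (7.7) again, $u_\tau$ is within $C\eta/s$ of a constant in $L^1(B_3)$.

Apply this with $s=\tau=2^Jh^2\in[h,2h)$, and sum (7.8) over dyadic values of $\tau$. For some $\kappa$,
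$$\|\bar u_{2^qh^2}-\kappa\|_{L^1(B_3)}\le C\eta/h^2=Ch^\beta,\qquad0\le q\le J .$$
By Taylor's formula on $B_3$, $\bar u_\tau(x)$ equals, up to $O(\tau^{\beta/2})$, a polynomial in $\tau$ of degree less than $\beta/2$ with constant term $r(x)$. A fixed linear combination of $\bar u_{h^2},\bar u_{2h^2},\dots$, with weights summing to one, cancels the non-constant terms. Hence $\|r-\kappa\|_{L^1(B_3)}\le Ch^\beta$.

*Step 3: the function $f$.* Take $\tau=h^2$ and $I=\int_0^\tau f(X_s)\cdot dX_s$. By (7.6) and Step 2,
$$\int_{B_4}E_x|I|\,dx\le C(\eta+\tau h^\beta)\le C\eta .$$
Let $I'=\int_0^\tau(f/|f|)(X_s)\cdot dX_s$, with $0/0=0$. Then $E_x[II']=E_x\int_0^\tau|f(X_s)|\,ds$, and $|I'|\le1$ outside a negligible event. Integrating over $B_4$ gives $\tau\|f\|_{L^1(B)}\le C\eta$, as required. ∎

### 7.2. Proofs of Section 3.

#### 7.2.1. Proof of Theorem 3.1.

We may assume that $i>j$ and $U_{ij}\ne\emptyset$. Let $\Lambda\subset U_{ij}$ be compact with positive volume. It suffices to prove (3.1) for the event (7.5), for every small $w$, every $n$ large enough given $w$, and every $R$.

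*Choice of constants.* Take $e$ in the direction space of $\mathcal C$ with $e^{ij}=1$. If $v\in\mathcal C^\circ$ witnesses that $y\in U_{ij}$, then every nearby point has a witness obtained by adding a small multiple of $e$. So there are a compact set $\mathcal V\subset\mathcal C^\circ$ and $\varrho>0$ such that each $y\in\Lambda$ admits $v\in\mathcal V$ with
$$z:=\log p+\ell(y)+Tv,\qquad z^i=z^j\ge\varrho+\max_{l\ne i,j}z^l .$$
Choose $\theta>0$ such that $\mathcal V+[-2\theta,2\theta]e\subset\mathcal C^\circ$ and $8T\theta\|e\|\le\varrho$. Let $w\le T\theta/8$ and $\tau=T/n$, with $n\ge6$ so large that
$$2\tau\big(\max_{\mathcal V}\|v\|+\theta\|e\|\big)\le w .$$

*Conditioning on the grid.* Under $\mathbb P_0$, condition on
$$(X_{t_1},\dots,X_{t_n})=\mathbf x\in\mathcal D:=\{|x|\le R\}^{n-1}\times\Lambda .$$
The $n$ pieces of the path are independent bridges, of durations $\tau_k$. Take $v$ and $z$ associated with $y=x_n$, and set
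$$a_k=\frac{\Xi_k^{ij}-\tau_kv^{ij}}{\tau\theta},\qquad s_k=\frac{S_k^{ij}}{\tau\theta}.$$
Since $F=z+\sum_k(\Xi_k-\tau_kv)$, we have $F^{ij}=\tau\theta\sum a_k$. Also $S^{ij}=\tau\theta\sum s_k$.

Apply Lemma 7.2 with $\phi(\zeta)=\zeta^{ij}$, $\iota=\tau\theta\|e\|$ and $\zeta=\tau_kv+u\tau\theta e$, $|u|\le1$. On the event $\|\Xi_k-\tau_kv\|\le2\tau\theta\|e\|$, the law of $a_k$ dominates a fixed multiple of Lebesgue measure on $[-1,1]$. Reweighting by a function of $a_k$ gives a probability $\nu_k$, carried by this event, under which $a_k$ is uniform. Its density with respect to the bridge law is bounded, uniformly in $\mathbf x$ and in the partition.

Let $\nu_k'$ be the bridge law restricted to $\{\|\Xi_k\|\le w\}$. Our choices ensure that $\nu_k\le C\nu_k'$, and that $|a_k|\le4w/(\tau\theta)\le n/2$ under $\nu_k'$.

*From the risk to sign errors.* Under each product measure in Lemma 7.1,
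$$\|F-z\|\le2T\theta\|e\|+2w<\varrho/2 .$$
So $F$ is bounded, and its two largest coordinates are $i$ and $j$. If $F^{ij}\neq0$ and $\mathbb 1_{S^{ij}>0}\ne\mathbb 1_{F^{ij}>0}$, then $g_S\ne g^*$, and the integrand in (2.1) is at least $c|F^{ij}|$. Moreover, $F^{ij}$ has a bounded density under these measures, since it contains an independent uniform summand.

Let $\varepsilon(\mathbf x)$ be the conditional expectation of the integrand in (2.1). For every $t>0$, the measure of the sign errors is at most $Ct+C\varepsilon(\mathbf x)/t$. It is therefore at most $C\sqrt{\varepsilon(\mathbf x)}$. It is also at most $C\,\mathbb P_0(g_S\ne g^*\mid\mathbf x)$. Put
$$\eta(\mathbf x)=\eta+\min\big\{\sqrt{\varepsilon(\mathbf x)},\ \mathbb P_0(g_S\ne g^*\mid\mathbf x)\big\}.$$
The density of the grid is bounded above and below on $\mathcal D$, so $\int_{\mathcal D}\eta(\mathbf x)\,d\mathbf x\le C\eta$. Lemma 7.1 provides $\lambda(\mathbf x)>0$ and constants $c_k(\mathbf x)$ of sum zero such that
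$$\int(|\lambda(\mathbf x)s_k-a_k-c_k(\mathbf x)|\wedge1)\,d\nu_k'\le C\eta(\mathbf x),\qquad k\le n.\tag{7.9}$$

*One factor for all grids.* Suppose that $\mathbf x$ and $\mathbf x'$ give the same endpoints to the $k$-th bridge. They then share $\nu_k'$, and their variables $a_k$ differ by a constant. Assume that $\eta(\mathbf x)+\eta(\mathbf x')$ is small. Since $\nu'_k\ge c\,\nu_k$, there are two bridge paths whose values of $a_k$ differ by at least $1$, and on which the errors in both instances of (7.9) are at most $C(\eta(\mathbf x)+\eta(\mathbf x'))$. Subtracting gives
$$|\lambda(\mathbf x')/\lambda(\mathbf x)-1|\le C\big(\eta(\mathbf x)+\eta(\mathbf x')\big).\tag{7.10}$$

By Fubini's theorem, we can fix $\mathbf x'\in\mathcal D$ such that
$$\eta(\mathbf x')+\int_{|x_1|\le R}\eta(x_1,x_2',\dots,x_n')\,dx_1\le C\eta .$$
Set $\lambda=\lambda(\mathbf x')$. For any $\mathbf x\in\mathcal D$, the grid $\mathbf x''=(x_1,x_2',\dots,x_n')$ shares its first bridge with $\mathbf x$ and its third with $\mathbf x'$. Use (7.10) twice, sum (7.9) over $k$, and recall that $F$ is bounded on $\Omega$. This gives
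$$\mathbb E_0\big[(|\lambda S^{ij}-F^{ij}|\wedge1)\mathbb 1_\Omega\mid\mathbf x\big]\le C\big(\eta(\mathbf x)+\eta(\mathbf x'')+\eta(\mathbf x')\big).$$
The inequality is trivial when the sum on the right is not small. Both sides are measurable in $\mathbf x$, and integration over $\mathcal D$ proves (3.1). ∎

#### 7.2.2. Proof of Corollary 3.2.

Use the same event (7.5) for all pairs, with $\Lambda$ a large ball. Only the case of $K\ge3$ and small $\eta$ needs an argument.

Let $u$ be a unit vector with $\sum u_i=0$. By Assumption 2.2 and Lemma 7.2, $\mathbb P(u\cdot F\ne0)>0$. By compactness, there is $c_1>0$ such that $\mathbb P(|u\cdot F|>c_1)\ge c_1$ for all such $u$. We may assume that $\alpha<c_1/2$.

Let $\mu_{ij}$ be the inverse of the factor given by Theorem 3.1 for the pair $\{i,j\}$, and let $\mu=\max\mu_{ij}$. With probability at least $1-2\alpha$, we have $|S^{ij}-\mu_{ij}F^{ij}|\le C\mu\eta$ for all pairs. Since $S^{ij}+S^{jl}=S^{il}$, on this event
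$$|(\mu_{ij}-\mu_{il})F^{ij}+(\mu_{jl}-\mu_{il})F^{jl}|\le C\mu\eta .$$
By the previous paragraph, $|\mu_{ij}-\mu_{il}|\le C\mu\eta$ for distinct $i,j,l$. So every $\mu_{ij}$ equals $\mu(1+O(\eta))$, and $\lambda=1/\mu$ works for all pairs. The last assertion follows because $\varphi$ is a bounded Lipschitz function of the differences of its coordinates. ∎

### 7.3. Proofs of Section 4.

#### 7.3.1. Proof of Theorem 4.1.

We may assume that $\eta$ is small. Apply Section 7.2.1 with a closed ball $\Lambda\subset U_{ij}$ whose interior contains $B$. Put $(\lambda_1,\lambda_2)=(\lambda,1)/\max(\lambda,1)$. The functional $\lambda_1S_b^{ij}-\lambda_2F^{ij}$ satisfies the hypotheses of Lemma 7.3, uniformly in $b$, with
$$f=\lambda_1(b_i-b_j)-\lambda_2(b_i^*-b_j^*),\qquad-2r=\lambda_1(|b_i|^2-|b_j|^2)-\lambda_2(|b_i^*|^2-|b_j^*|^2).$$
Either $\lambda_1=1$, or $\lambda_2=1$. In the second case, the bound on $f$ and the fact that $\|b_i^*-b_j^*\|_{L^1(B)}>0$ give $\lambda_1\ge c$. Dividing by $\lambda_1$ proves (4.1) with $\mu=1/\lambda$. ∎

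#### 7.3.2. Proof of Theorem 4.3.

Let $\eta>\mathfrak d(g_b)$ and $\rho=\eta^{\beta/(\beta+2)}$. We may assume that $\eta$ is small. We enlarge $B$ so that two properties hold.

- Condition 2 of Assumption 4.2 holds with $x$ restricted to $B$. This is possible because the solutions $(t,\kappa)$ form finite-dimensional spaces that decrease as $B$ grows.
- The quantity $\max_i\|b_i-b_K\|_{L^1(B)}$ is bounded below on $\mathcal B$. This is possible by compactness and condition 3.

By Corollary 3.2, the preceding proof gives (4.1) for all pairs $(i,K)$ with a single $\mu\le C$ and constants $\kappa_i$. The second property gives $\mu\ge c$. Set $\kappa_K=0$ and $v=b_K-\mu b_K^*$. In $L^1(B)$,
$$b_i=\mu b_i^*+v+O(\rho).$$
Substitute this in the second term of (4.1). We find that
$$(\mu^2-\mu)|b_i^*|^2-\kappa_i+2\mu\,v\cdot b_i^*\tag{7.11}$$
does not depend on $i$, up to $O(\rho)$ in $L^1(B)$.

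Let $\mathcal A(x)=\{(A(b_i^*(x)))_{i\le K}:A\text{ affine}\}$. By condition 1, this subspace of $\mathbb R^K$ depends continuously on $x$. By condition 2,
$$(t,\kappa)\mapsto\int_B\operatorname{dist}\big((t|b_i^*(x)|^2-\kappa_i)_{i\le K},\ \mathcal A(x)\big)\,dx$$
is a norm on the finite-dimensional space $\{\kappa_K=0\}$. Hence $|\mu^2-\mu|+\|\kappa\|\le C\rho$, and so $|\mu-1|\le C\rho$.

Now (7.11) gives $v\cdot(b_i^*-b_K^*)=O(\rho)$ for all $i$. Condition 1 then gives $v=O(\rho)$ in $L^1(B)$. Let $\eta$ decrease to $\mathfrak d(g_b)$. ∎

#### 7.3.3. Proofs of Corollaries 4.4 and 4.5.

For Corollary 4.4, the subsequence principle reduces the statement to deterministic sequences $b^m\in\mathcal B$ and $\Delta_m\to0$. We use two facts.

- The convergence $\|b^m-b^*\|_T\to0$ is equivalent to locally uniform convergence to $b^*$. This follows from compactness, linear growth, the moment bounds on $X$ and the positivity of the density of $X_T$.
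- If $b^m\to b^\infty$ locally uniformly, then $\overline S_{b^m}\to S_{b^\infty}$ in probability, by Itô's isometry under $\mathbb P_0$.

Together with (3.2), these facts prove the "if" part on every horizon.

Conversely, suppose that $\mathcal E(\overline g_{b^m})\to0$, and let $b^\infty$ be a limit point of $(b^m)$. By Corollary 3.2 and a diagonal argument in $\alpha$, there are $\lambda_m>0$ such that $\lambda_m\overline S{}^{ij}_{b^m}\to F^{ij}$ in probability for all pairs. Divide by $\max(\lambda_m,1)$ and pass to a subsequence. We obtain
$$\lambda_1S_{b^\infty}^{ij}=\lambda_2F^{ij}\quad\text{almost surely},\qquad\max(\lambda_1,\lambda_2)=1 .$$
Here $\lambda_1>0$, since $F^{ij}$ is not almost surely zero. If $\lambda_2=0$, Lemma 7.3 gives $b_1^\infty=\dots=b_K^\infty$, which is excluded. Thus $g_{b^\infty}=g^*$ almost surely, and Theorem 4.3 gives $b^\infty=b^*$.

For Corollary 4.5, the inclusion $b^*\in\mathcal B$ gives $\mathbb P_0(g_{b^g}\ne g^*)\le2\,\mathbb P_0(g\ne g^*)+\epsilon$. Theorem 4.3 then applies. ∎

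### 7.4. Proof of Proposition 5.1.

Under each class, the process $(X_t,F_t^{ll'})$ solves an equation whose coefficients are smooth with bounded derivatives. The hypothesis at $x_0$ implies Hörmander's condition at its starting point. So the process is non-degenerate in the sense of Malliavin at time $T$, and $F^{ll'}$ has a bounded density (Nualart, 2006, Sections 2.1 and 2.3). Consequently, if $|S^{ll'}-F^{ll'}|\le t$ almost surely for all pairs, then
$$\mathcal E(g_S)\le t\sum_{l\ne l'}\mathbb P(|F^{ll'}|\le t)\le Ct^2.\tag{7.12}$$

*Part 1.* Add $t=\sqrt\varepsilon$ to the $i$-th coordinate of $F$. Then $\lambda S^{ij}-F^{ij}=(\lambda-1)F^{ij}+\lambda t$, and one of the two coefficients is at least $t/2$ in absolute value. Since $F^{ij}$ has a bounded density, this expression exceeds $ct$ in absolute value outside an event of probability $\mathbb P(\Omega)/2$. Together with (7.12), this proves part 1.

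*Part 2.* Put $h=\varepsilon^{1/(2\beta+4)}$. Choose a small smooth vector field $\chi$, supported in $B$, with $\chi\cdot(b_i^*-b_j^*)\not\equiv0$. Define
$$v=h^\beta\chi\cos(x_1/h),\qquad\phi_l=2b_l^*\cdot\chi,\qquad\psi_l=-2\partial_1\phi_l-2(b_l^*)_1\phi_l,$$
$$D_l=h^{\beta+2}\phi_l\cos(x_1/h)+h^{\beta+3}\psi_l\sin(x_1/h),\qquad b_l=b_l^*+v+\nabla D_l .$$
For small $h$, we have $b\in\mathcal H(\beta,L)$. Direct differentiation gives
$$\operatorname{div}\nabla D_l+2b_l^*\cdot\nabla D_l+2b_l^*\cdot v=O(h^{\beta+2}).$$
Also $2v\cdot\nabla D_l+|\nabla D_l|^2=O(h^{2\beta+1})=O(h^{\beta+2})$, because $\beta\ge1$.

By Itô's formula, $S_b^l-F^l$ is therefore the sum of a term independent of $l$, the term $D_l(X_T)-D_l(x_0)$, and a time integral that is uniformly $O(h^{\beta+2})$. So (7.12) gives $\mathcal E(g_b)\le Ch^{2\beta+4}=C\varepsilon$.

On the other hand, $\|b_i-b_i^*\|_{L^1(B)}\ge ch^\beta$, and
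$$|b_i|^2-|b_j|^2=|b_i^*|^2-|b_j^*|^2+2v\cdot(b_i^*-b_j^*)+O(h^{\beta+1}).$$
If $|\mu|+|\kappa|$ is large, the left side of (4.1) is bounded below by a constant. Otherwise, integrate the function in its second term against $\chi\cdot(b_i^*-b_j^*)\cos(x_1/h)$. The non-oscillating terms contribute less than any power of $h$, while the term containing $v$ contributes at least $ch^\beta$. ∎
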